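\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mc}[1]{{\mathcal #1}}
\newcommand{\bb}[1]{{\mathbb #1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}

\title[The order of the phase transition]{Heterogeneity and the order of the phase transition in a generalized contact model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the phase transition of the generalized contact process with threshold $k$, started with every site active, is continuous. We work in the hydrodynamic limit, with a continuous and strictly positive kernel on the torus. The active steady state always appears continuously. Nevertheless, for $k=2$ the transition is discontinuous unless the kernel has constant in-degree, and for $k\ge4$ it is discontinuous for an open and dense set of kernels. For $k=3$, each type of transition occurs on a non-empty open set of kernels. For $k=2$ and weak heterogeneity, the transition point is shifted by $\exp\{-(\pi+o(1))/\Delta\}$, where $\Delta$ is the standard deviation of the Perron eigenfunction of the kernel. In all these discontinuous cases we also show that, just above the bifurcation, the particle system is absorbed with high probability after a bounded amount of activity per site.
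\end{abstract}

\maketitle

\section{Introduction}

Systems with absorbing states give some of the simplest examples of phase transitions out of equilibrium. A basic question about such a transition is whether the density of activity leaves zero continuously or by a jump. We study this question for the \emph{generalized contact process}, a model of integrate-and-fire neurons due to Chariker and Lebowitz \cite{CL}. Each site of a discrete torus carries a voltage in $\{0,\dots,k\}$. A site with voltage $k$ is \emph{active}. It pushes the voltages of the passive sites upwards, at rates given by a kernel, until it is reset to $0$ at an exponential time. For $k=1$ this is a contact process. For $k\ge2$ there are exponentially many absorbing configurations, and the dynamics does not preserve the natural order.

The hydrodynamic limit was derived in \cite{CDLP}. Amorim, Jara and Xiang \cite{AJX} made it quantitative and described its fluctuations, for kernels which need not be translation invariant. They leave the long-time behavior aside. Let us normalize the coupling $\lambda$ so that the hydrodynamic equation has an active steady state exactly when $\lambda>1$. The density of active sites in this state does not depend on $k$, and it vanishes linearly at $\lambda=1$. For $k=1$ this state attracts every non-zero solution \cite{LY,DDZ}. For translation-invariant kernels and any $k$, the spatially uniform solutions were computed in \cite{CL}. Some of them die out when $\lambda>1$, but the one starting with all sites active always converges to the steady state. In both cases, the transition seen from the fully active state is continuous.

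It is natural to ask whether this remains true for the general kernels of \cite{AJX}. We consider continuous, strictly positive kernels, and we call a kernel \emph{regular} if all sites have the same in-degree. Our main result is that the known cases are exceptional. For $k=2$ the transition is discontinuous for \emph{every} irregular kernel. For $k\ge4$ it is discontinuous for an open and dense set of kernels. The case $k=3$ is different. Near a regular kernel, and under a non-degeneracy condition, the order of the transition is decided by the sign of the skewness of the Perron eigenfunction.

The mechanism is seen by measuring time through the accumulated activity $\tau$, as is done in \cite{CL} for uniform solutions. For a regular kernel and $\lambda=1$, the density $Z$ of active sites solves $(1+\frac d{d\tau})^kZ=0$, so it is \emph{critically damped}. Heterogeneity splits the multiple root $-1$. If the slowest mode then oscillates, $Z$ reaches zero at a finite value of $\tau$, and the dynamics freezes there. This persists for $\lambda$ slightly larger than $1$. By the time $\lambda$ is large enough for survival, the surviving activity is bounded away from zero.

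In threshold contact processes \cite{CD,Nam}, the transition is discontinuous because low densities cannot be sustained. Here the low-density steady states exist and are stable, but they are not reached. Quenched disorder is usually associated with the rounding of discontinuous transitions; see \cite{AW} for equilibrium systems and \cite{VBM} for numerical work on absorbing states, both in low dimension. In our model, arbitrarily weak heterogeneity creates the discontinuity. The closest analogue we know is the gap between the threshold and stationary densities of sandpiles \cite{FLW}.

The plan of the article is as follows. Section \ref{s2} contains the definitions and the statements. In Section \ref{s3} we introduce the activity clock. Hydrodynamic estimates on bounded time intervals do not tell whether a particle system with very few active sites will revive. We therefore take the limit in the activity clock, where the martingales remain small all the way to absorption. The limit points, which we call relaxed solutions, may pass through absorbing states. Section \ref{s4} proves the results for $k=2$ and $k\ge4$, which need no smallness assumption. We borrow from the oscillation theory of delay equations \cite{GL} the principle that a positive solution requires a real characteristic root, together with its proofs by ratios and by Laplace transforms. Our equation is non-linear and has continuous spectrum. For $k\ge4$ the main difficulty is to show that the oscillating modes are actually excited. We do not know whether there are irregular kernels for which the transition is continuous when $k\ge4$. Section \ref{s5} treats weak heterogeneity, and Appendix \ref{sA} contains the solution theory for relaxed solutions.

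\section{Preliminaries and Notation}\label{s2}

\subsection{The Generalized Contact Process}
Let $\bb T^d=\bb R^d/\bb Z^d$ and $\bb T_n^d=\bb Z^d/n\bb Z^d$. We write $\|\cdot\|$ for the supremum norm. Let $\mc K$ be the set of continuous kernels $K:\bb T^d\times\bb T^d\to(0,\infty)$ for which the operator $Kf(x)=\int K(x,y)f(y)dy$ has spectral radius $1$. We give $\mc K$ the uniform topology.

Fix $k\in\bb N$, $K\in\mc K$ and $\lambda>0$. The generalized contact process is the Markov chain $\sigma(t)$ on $\{0,\dots,k\}^{\bb T_n^d}$ with the following transitions. If $\sigma_x=k$, then $\sigma_x$ jumps to $0$ at rate $1$. If $\sigma_x<k$, then $\sigma_x$ increases by one at rate
\[
\frac{k\lambda}{n^d}\sum_{y\in\bb T_n^d}K\big(\tfrac xn,\tfrac yn\big)\mathbf 1(\sigma_y=k).
\]
This is the model of \cite{AJX} with $a=1$ and $J=k\lambda K$. Up to a change of time unit, it covers every continuous $J>0$. The particle system always starts from $\sigma\equiv k$.

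By the Perron--Jentzsch theorem, there are unique positive continuous functions $\phi,\psi$ with
\[
K\phi=\phi,\qquad K^*\psi=\psi,\qquad \int\psi=\int\psi\phi=1,
\]
and they depend continuously on $K$. We put $\av f:=\int f\psi\phi\,dx$, $\phi_-:=\min\phi$ and $\phi_+:=\max\phi$. The kernel is \emph{regular} if $\int K(x,y)dy$ does not depend on $x$, that is, if $\phi\equiv1$. Doeblin's theorem for the Markov kernel $P(x,y)=K(x,y)\phi(y)/\phi(x)$ gives
\begin{equation}\label{gap}
\|e^{t(K-1)}f\|\le Ce^{-ct}\|f\|\quad\text{and}\quad\|f\|\le C\|(K-1)f\|\qquad\text{if }\int\psi f=0.
\end{equation}
The constants are locally uniform in $K$.

\subsection{The hydrodynamic equation and its phase transition}
Let $e_0,\dots,e_k$ be the canonical basis of $\bb R^{k+1}$ and let $\mc P_k$ be the simplex of probability vectors. Put $Me_i=e_{i+1}-e_i$ for $i<k$ and $Me_k=0$. The hydrodynamic equation is
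\begin{equation}\label{hydro}
\partial_t\vec u=u^k(e_0-e_k)+k\lambda\,(Ku^k)\,M\vec u .
\end{equation}
It is a locally Lipschitz differential equation in $\mc C(\bb T^d;\bb R^{k+1})$, and it preserves the set of profiles with values in $\mc P_k$. Its steady states with $u^k\not\equiv0$ are given by
\begin{equation}\label{steady}
u^k=\bar\rho,\qquad u^i=\frac{1-\bar\rho}k\quad(i<k),\qquad\bar\rho=\lambda(1-\bar\rho)K\bar\rho .
\end{equation}
By \cite[Theorem 1.5]{DDZ}, the last equation has a non-zero solution with values in $[0,1]$ if and only if $\lambda>1$, and this solution is unique. We call \eqref{steady} the \emph{active steady state}.

For the solution of \eqref{hydro} with $\vec u(0)\equiv e_k$, define
\[
\Theta(\lambda):=\limsup_{t\to\infty}\int u^k(t,x)dx,\qquad\lambda_*:=\inf\{\lambda;\ \Theta(\lambda)>0\}.
\]
From now on $k\ge2$. We begin with some general facts. Item (iii) is the computation of \cite[Section 4]{CL}.

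\begin{proposition}\label{p1}
Let $K\in\mc K$.
\begin{itemize}
\item[(i)] We have $\Theta(\lambda)=0$ for $\lambda\le1$, and $\lambda_*<\infty$. There is $c>0$ such that, for each $\lambda>1$, either $\Theta(\lambda)=0$ or $\Theta(\lambda)\ge c(1-\lambda^{-1})$.
\item[(ii)] For $\lambda>1$ close to $1$, $\bar\rho$ is of order $\lambda-1$ and the active steady state is locally exponentially stable in the uniform norm.
\item[(iii)] If $K$ is regular and $\lambda>1$, the solution starting from $e_k$ converges to the active steady state.
\end{itemize}
\end{proposition}

We say that the transition is \emph{continuous} if, for all $\lambda>1$ close enough to $1$, the solution starting from $e_k$ converges to the active steady state. Then $\lambda_*=1$ and $\Theta$ vanishes linearly there. We say that it is \emph{discontinuous} if $\lambda_*>1$. In that case the positive values of $\Theta$ are bounded away from zero by (i), so $\Theta$ is discontinuous at $\lambda_*$. We do not claim that $\Theta$ is monotone.

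We will prove discontinuity in a robust form. We call $K$ \emph{abrupt} if there are $\delta>0$ and $C<\infty$ such that, for every $K'\in\mc K$ with $\|K'-K\|\le\delta$ and every $\lambda\in[1,1+\delta]$, the model with parameters $(K',\lambda)$ has the following properties.
\begin{itemize}
\item[(a)] Every solution of \eqref{hydro} with $\int u^k(0,x)dx\ge1-\delta$ satisfies $\int_0^\infty\!\int u^k\,dx\,dt\le C$.
\item[(b)] The particle system satisfies
\[
\lim_{n\to\infty}\bb P\Big(\int_0^\infty\frac1{n^d}\sum_{x\in\bb T_n^d}\mathbf 1(\sigma_x(t)=k)\,dt\le C\Big)=1.
\]
\end{itemize}
Abrupt kernels form an open set, and their transition is discontinuous by (a).

\begin{theorem}\label{t1}
Let $k=2$ and $K\in\mc K$. The transition is continuous if and only if $K$ is regular. Every irregular $K$ is abrupt. Moreover, for irregular $K$ there are $\delta,C>0$ such that, for each $\lambda\in[1,1+\delta]$, the particle system is absorbed before time $C\log n$ with probability tending to $1$.
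\end{theorem}

\begin{theorem}\label{t2}
Let $k\ge4$. The abrupt kernels are open and dense in $\mc K$, and the same holds within the set of symmetric kernels. Every irregular product kernel $K(x,y)=\phi(x)\psi(y)$ is abrupt.
\end{theorem}

For an irregular kernel, define
\[
\Delta:=\av{(\phi-\av\phi)^2}^{1/2},\qquad X:=\frac{\phi-\av\phi}\Delta,\qquad\kappa:=\av{X^3}.
\]
For $k=2$, the shift of the transition point is smaller than every power of $\Delta$.

\begin{theorem}\label{t3}
Let $k=2$. As $K$ tends to a regular kernel $K_0\in\mc K$ through irregular kernels,
\[
\lambda_*-1=\exp\Big\{-\frac{\pi+o(1)}\Delta\Big\}.
\]
\end{theorem}

The value $k=3$ is a true exception to Theorems \ref{t1} and \ref{t2}.

\begin{theorem}\label{t4}
Let $k=3$, let $K_0\in\mc K$ be regular and let $L>0$. There is a neighborhood of $K_0$ in which the following holds for every irregular $K$ with $\av{|X|^3}\le L$. If $\kappa\ge1/L$, then $K$ is abrupt. If $\kappa\le-1/L$, then the transition is continuous.
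\end{theorem}

As an example, take $K(x,y)=1+\eta f(x)>0$, where $f$ is continuous, $\int f=0$, $\int f^2=1$ and $\int f^3>0$. Then $\phi=1+\eta f$ and $\psi=1$. For $k=2$ and for $k\ge4$, the transition is discontinuous whenever $\eta\ne0$. For $k=2$ we have $\lambda_*-1=e^{-(\pi+o(1))/|\eta|}$. For $k=3$, the transition is discontinuous for small $\eta>0$ and continuous for small $\eta<0$. Both conclusions for $k=3$ persist under small perturbations of $K$.

\section{The activity clock}\label{s3}

\subsection{Relaxed solutions}
Let $\vec u$ solve \eqref{hydro} with $u^k(0)\not\equiv0$. Write $\rho:=u^k$ and $Z:=\int\psi\rho\in(0,1]$. We introduce the clock
\[
\tau:=k\int_0^tZ\,ds,\qquad\tau_\infty:=k\int_0^\infty Z\,ds .
\]
Since $Z$ is Lipschitz in $t$, it tends to $0$ whenever $\tau_\infty<\infty$. Primes denote derivatives in $\tau$. With $p:=\rho/Z$, equation \eqref{hydro} becomes
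\begin{equation}\label{relax}
\vec u\,'=\tfrac1kp\,(e_0-e_k)+\lambda gM\vec u,\qquad g=Kp,\qquad\rho=Zp,\qquad\int\psi p=1 .
\end{equation}
This system still makes sense when $Z=0$.

A \emph{relaxed solution} of length $T\in[0,\infty]$ is a pair of measurable functions $\vec u(\tau,x)\in\mc P_k$ and $p(\tau,x)\ge0$, defined for finite $\tau\in[0,T]$, with two properties. For almost every $x$, the function $\vec u(\cdot,x)$ is absolutely continuous and starts from $e_k$; and \eqref{relax} holds almost everywhere, with $\rho=u^k$ and $Z=\int\psi\rho$. We take $p=\rho/Z$ wherever $Z>0$. On the zero set of $Z$, statements about $p$ are meant for almost every $\tau$. Null sets of $x$ are ignored.

As long as $Z>0$, \eqref{relax} is a locally Lipschitz equation in $L^\infty$. Hence a relaxed solution agrees with the time-changed solution of \eqref{hydro} until the first zero of $Z$. Appendix \ref{sA} shows that relaxed solutions include all limit points of the particle system. This gives the following criterion.

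\begin{proposition}\label{crit}
Suppose that there is no relaxed solution of infinite length for $(K,1)$. Then the lengths of relaxed solutions are bounded uniformly for $(K',\lambda)$ near $(K,1)$, and $K$ is abrupt.
\end{proposition}

\begin{proof}
Suppose that the lengths are not bounded, or that (a) fails for all $\delta$ and $C$. Then there are $(K_j,\lambda_j)\to(K,1)$ and solutions of \eqref{relax} on intervals $[0,T_j]$, with $T_j\to\infty$, whose initial profiles tend to $e_k$ in $L^1$. Lemma \ref{comp} produces a relaxed solution of infinite length for $(K,1)$, a contradiction.

Let $T$ be the bound on the lengths, and fix $(K',\lambda)$ near $(K,1)$. If the clock of the particle system passed $T+1$ with probability not tending to $0$, Lemmas \ref{part} and \ref{comp} would give a relaxed solution of length $T+1$. Since $\psi$ is bounded below, (b) follows.
\end{proof}

As $\int\psi p=1$, we have $\int\psi g=1$ and $c\le g\le C$, with constants depending only on $K$. In particular $Z$ is Lipschitz in $\tau$. The mean voltage $H:=\int\psi\sum_iiu^i$ lies in $[0,k]$ and satisfies
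\begin{equation}\label{energy}
H'=\lambda-1-\lambda\int\psi g\rho .
\end{equation}

\subsection{Linearization at the bifurcation point}
In this subsection $\lambda=1+\eps$, with $\eps\ge0$ small. Constants are locally uniform in $K$, and do not depend on $\eps$ or on the relaxed solution. By Lemma \ref{apriori}, $p\le C$. Thus $\vec u$ is Lipschitz with values in $L^\infty$, and the equations below may be read in that space.

The letter $\omega$ ranges over the $k$-th roots of unity different from $1$. Define
\[
m_\omega:=\sum_{i=0}^k\omega^iu^i,\qquad q:=\sum_\omega\omega m_\omega=ku^{k-1}-1 .
\]
Then $Z(0)=m_\omega(0)=1$, and \eqref{relax} gives
\begin{align}
Z'&=\frac1k\Big(\eps+\lambda\int\psi gq\Big),\label{eqZ}\\
m_\omega'&=\lambda(\omega-1)\,g\,(m_\omega-Zp),\label{eqm}\\
k(\rho'-pZ')&=\lambda\Big((K-1)p+gq-p\int\psi gq\Big).\label{eqp}
\end{align}
The left-hand side of \eqref{eqp} equals $kZp'$ where $Z>0$. It vanishes almost everywhere on $\{Z=0\}$, and we keep writing $kZp'$ for it there.

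For $\eps>0$, let $\bar Z:=\int\psi\bar\rho$ and $\bar p:=\bar\rho/\bar Z$. For $\eps=0$, let $\bar\rho=\bar Z=0$ and $\bar p=\phi$. In both cases $\bar p=\lambda(1-\bar\rho)K\bar p$, so $\bar p\le C$. Integrating this identity against $\psi$ gives $\eps=\lambda\int\psi\bar\rho K\bar p$. Hence $\bar Z$ is of order $\eps$ and $(K-1)\bar p=O(\eps)$. By \eqref{gap},
\begin{equation}\label{small}
c\eps\le\bar Z\le C\eps,\qquad\bar p=\phi+O(\eps).
\end{equation}
At the steady state $m_\omega=\bar\rho$ and $q=-\bar\rho$. Put
\[
Y:=\big(Z-\bar Z,\ (m_\omega-\bar\rho)_\omega\big),\qquad h:=p-\bar p,
\]
and define a bounded operator on $\bb C\times(L^\infty)^{k-1}$ by
\[
\mc L\big(v,(v_\omega)_\omega\big):=\Big(\frac1k\sum_\omega\omega\av{v_\omega},\ \big((\omega-1)\phi\,(v_\omega-\phi v)\big)_\omega\Big).
\]
We subtract the stationary equations from \eqref{eqZ}--\eqref{eqp}, using
\begin{gather*}
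gq+\bar\rho K\bar p=g(q+\bar\rho)-\bar\rho Kh,\\
m_\omega-Zp=(m_\omega-\bar\rho)-(Z-\bar Z)p-\bar Zh .
\end{gather*}
Since $p$ and $g$ are both $\phi+O(\eps+\|h\|)$, we obtain
\begin{align}
Y'&=\mc LY+F,&\|F\|&\le C\|h\|\|Y\|+C\eps(\|Y\|+\|h\|),\label{eqY}\\
kZh'&=\lambda(K-1)h+G,&\|G\|&\le C\|Y\|+C\eps\|h\|,\label{eqh}
\end{align}
where $\int\psi h=\int\psi G=0$. These bounds use only the equations and the bound on $p$. When $Z$ is small, $h$ is a fast variable and is controlled by $Y$.

\begin{lemma}\label{slave}
There is $c_0>0$ such that, if $\alpha\ge0$ and $\alpha Z\le c_0$ on $[\tau_0,\tau]$, then
\[
\|h(\tau)\|\le Ce^{-\alpha(\tau-\tau_0)}\|h(\tau_0)\|+C\sup_{\tau_0\le s\le\tau}e^{-\alpha(\tau-s)}\|Y(s)\| .
\]
\end{lemma}

\begin{proof}
If $Z(\tau)=0$, then \eqref{eqh} and \eqref{gap} give $\|h(\tau)\|\le C\|Y(\tau)\|$. Suppose next that $Z>0$ on $[\tau_0,\tau]$. Define
\begin{equation}\label{defE}
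E(s,\tau):=\exp\Big\{-\int_s^\tau\frac{dv}{kZ(v)}\Big\}.
\end{equation}
We solve \eqref{eqh} in the time $dt=d\tau/(kZ)$. For small $\eps$, Duhamel's formula, \eqref{gap} and Gronwall's inequality give
\[
\|h(\tau)\|\le CE(\tau_0,\tau)^{2c}\|h(\tau_0)\|+C\int_{\tau_0}^\tau E(s,\tau)^{2c}\|Y(s)\|\frac{ds}{kZ(s)} .
\]
With $c_0=c/k$ we have $E(s,\tau)^c\le e^{-\alpha(\tau-s)}$. Also $\int_{\tau_0}^\tau E(s,\tau)^c\frac{ds}{kZ(s)}\le1/c$, and the claim follows. Finally, if $Z$ has a last zero in $[\tau_0,\tau)$, let the starting point in the display decrease to that zero. The first term disappears, because $h$ is bounded and $1/Z$ is not integrable near a zero.
\end{proof}

We now describe the spectrum of $\mc L$. Let $\gamma:=1-\cos(2\pi/k)$ and
\[
\Sigma:=\bigcup_\omega(\omega-1)[\phi_-,\phi_+]\subset\{\operatorname{Re}z\le-\gamma\phi_-\}.
\]
These segments lie on distinct rays, and the real points of $\Sigma$ are at most $-2\phi_-$. For $z\notin\Sigma$ and $f=(f_0,(f_\omega)_\omega)$, put
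\begin{gather*}
D(z):=\av{\phi\,\chi\Big(1+\frac z\phi\Big)},\qquad\chi(w):=\frac{w^k}{1+w+\dots+w^{k-1}},\\
N(z;f):=f_0+\frac1k\sum_\omega\omega\av{\frac{f_\omega}{z-(\omega-1)\phi}}.
\end{gather*}

\begin{lemma}\label{spec}
\begin{itemize}
\item[(i)] If $z\notin\Sigma$ and $D(z)\ne0$, then $z-\mc L$ is invertible, and the first coordinate of $(z-\mc L)^{-1}f$ is $N(z;f)/D(z)$.
\item[(ii)] We have $D>0$ on $(-\phi_-,\infty)$. If $K$ is irregular, then also $D(-\phi_-)>0$.
\item[(iii)] We have $\|e^{\tau\mc L}\|\le Ce^{-c\tau}$ for $\tau\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
The equation $(z-\mc L)(v,(v_\omega))=f$ is equivalent to
\[
v_\omega=\frac{f_\omega-(\omega-1)\phi^2v}{z-(\omega-1)\phi},\qquad
\av{z+\frac1k\sum_\omega\frac{\omega(\omega-1)\phi^2}{z-(\omega-1)\phi}}v=N(z;f).
\]
The expression inside the brackets is the partial fraction expansion of
\[
z+\frac z{(1+z/\phi)^k-1}=\phi\,\chi\Big(1+\frac z\phi\Big).
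\]
This proves (i). Item (ii) holds because $\chi(0)=0$ and $\chi>0$ on $(0,\infty)$.

For (iii), let $\operatorname{Re}\xi\ge0$ and $\operatorname{Im}\xi>0$. We have
\[
\frac1{\chi(1+\xi)}=\sum_{j=1}^k(1+\xi)^{-j}=\int_0^\infty e^{-\xi v}\,e^{-v}\sum_{j<k}\frac{v^j}{j!}\,dv .
\]
The function $e^{-v\operatorname{Re}\xi}e^{-v}\sum_{j<k}v^j/j!$ is integrable and strictly decreasing, so its sine transform is positive. Hence $\operatorname{Im}\chi(1+\xi)>0$. Together with (ii) and conjugation, this shows that $D$ has no zero with $\operatorname{Re}z\ge0$. The spectrum of $\mc L$ is therefore a compact subset of the open left half-plane.
\end{proof}

\subsection{Proof of Proposition \ref{p1}}
(i) If $\tau_\infty<\infty$, then $\Theta(\lambda)=0$. Suppose that $\tau_\infty=\infty$. Since $H$ is bounded, \eqref{energy} forces $\lambda\ge1$. For $\lambda=1$ it gives $\int Z\,d\tau<\infty$, so $Z\to0$. For $\lambda>1$ it gives $\limsup Z\ge c(1-\lambda^{-1})$.

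Now let $\lambda\min K>4$. As long as $\rho\ge\frac12$ everywhere, we have $k\lambda K\rho\ge\frac12k\lambda\min K$. By induction on $i$, equation \eqref{hydro} then gives $u^i\le2/(k\lambda\min K)$ for $i<k$. Thus $\rho\ge1-2/(\lambda\min K)>\frac12$. By continuity this bound holds for all times, and so $\lambda_*<\infty$.

(ii) The size of $\bar\rho$ is given by \eqref{small}. Choose equivalent norms in which $e^{\tau\mc L}$, and $e^{t(K-1)}$ restricted to $\{\int\psi f=0\}$, contract at an exponential rate. For small $\eps$, and in a small neighborhood of the steady state, $Z$ is of order $\eps$ and $h$ is small. In the original time, \eqref{eqY} and \eqref{eqh} then give
\[
\tfrac d{dt}\|Y\|\le-c\eps\|Y\|+C\eps^2\|h\|,\qquad\tfrac d{dt}\|h\|\le-c\|h\|+C\|Y\| .
\]
So $\|Y\|+\eps^{3/2}\|h\|$ decays exponentially. For fixed $\eps$, this quantity is locally comparable to the distance from the steady state.

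(iii) For regular $K$ the solution does not depend on $x$, and $p=g=1$. Equation \eqref{relax} is then linear. It gives $u^i\to1/(k\lambda)$ for $i<k$, and
\begin{equation}\label{homog}
Z(\tau)=1-\frac1\lambda+\frac{e^{-\lambda\tau}}{k\lambda}\sum_{j<k}(k-j)\frac{(\lambda\tau)^j}{j!} .
\end{equation}
For $\lambda\ge1$ this function has no zero, so $\tau_\infty=\infty$. \qed

\section{Discontinuity of the transition}\label{s4}

By Proposition \ref{crit}, we have to rule out relaxed solutions of infinite length at $\lambda=1$. We first show that such a solution would decay exponentially in the activity clock.

\begin{lemma}\label{decay}
Consider a relaxed solution of infinite length with $\lambda=1$. Then $\|Y\|=O(e^{-\alpha\tau})$ for some $\alpha>0$. For every such $\alpha$, we have $\|h\|=O(e^{-\alpha\tau})$ and $\|F\|=O(e^{-2\alpha\tau})$.
\end{lemma}

\begin{proof}
By \eqref{energy}, the Lipschitz function $Z$ is integrable, so $Z\to0$. Since $\operatorname{Re}(\omega-1)g\le-c$, equation \eqref{eqm} gives $\|m_\omega\|\to0$. Lemma \ref{slave} with $\alpha=c_0$ gives $\|h\|\to0$. Hence $\|F\|=o(\|Y\|)$, and $Y$ decays exponentially by Lemma \ref{spec}(iii) and Gronwall's inequality. As $Z\to0$, Lemma \ref{slave} applies with any $\alpha$ once $\tau_0$ is large. This proves the remaining claims.
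\end{proof}

\subsection{Proof of Theorem \ref{t1}}
Regular kernels are covered by Proposition \ref{p1}(iii). Suppose that there is a relaxed solution of infinite length with $\lambda=1$. We show that $K$ is regular. With $m:=m_{-1}=1-2u^1$,
\[
Z'=-\frac12\int\psi gm,\qquad m'=-2g(m-Zp),\qquad m(0)=1 .
\]
Thus $m\ge e^{-C\tau}$. So $Z$ is strictly decreasing and $Z(\tau)=\int_\tau^\infty|Z'|\ge ce^{-C\tau}$. It follows that
\[
\mu:=\liminf_{\tau\to\infty}\Big(-\frac{Z'(\tau)}{Z(\tau)}\Big)
\]
is finite and non-negative. For each $s\ge0$ we have $\liminf_{\tau\to\infty}Z(\tau-s)/Z(\tau)\ge e^{\mu s}$. Solving for $m$ and dropping the contribution of $m(0)$, we get
\[
-\frac{Z'(\tau)}{Z(\tau)}\ge\int\psi\,g(\tau)\int_0^\tau e^{-2\int_{\tau-s}^\tau g}\,(gp)(\tau-s)\,\frac{Z(\tau-s)}{Z(\tau)}\,ds\,dx .
\]
By Lemma \ref{decay}, both $p$ and $g$ converge uniformly to $\phi$. Fatou's lemma gives
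\[
\mu\ge\av{\phi^2\int_0^\infty e^{(\mu-2\phi)s}ds}.
\]
Therefore $2\phi>\mu$ almost everywhere, and
\[
0\ge\av{\frac{\phi^2}{2\phi-\mu}-\mu}=\av{\frac{(\phi-\mu)^2}{2\phi-\mu}} .
\]
Hence $\phi$ is constant. By Proposition \ref{crit}, every irregular kernel is abrupt.

It remains to bound the absorption time. Let $K$ be irregular. For $\lambda\in[1,1+\delta]$, all relaxed solutions have length at most some $T$, and they satisfy $m\ge e^{-CT}$. After decreasing $\delta$, we find $\eta>0$ such that $2\lambda u^1\le1-2\eta$ along all of them.

Let $u_n^i$ be the empirical measure of the sites with voltage $i$, and let $Z_n:=\int\psi\,du_n^2$. The drift of $Z_n$ is at most $-\eta Z_n$ as long as
\begin{equation}\label{subcrit}
2\lambda\int\psi(x)K(x,y)\,u_n^1(dx)\le(1-\eta)\psi(y)\qquad\text{for all }y\in\bb T^d .
\end{equation}
We claim that \eqref{subcrit} holds at all times with probability tending to $1$. Otherwise, apply Lemmas \ref{part} and \ref{comp} to trajectories stopped at the first failure. This gives a relaxed solution at whose endpoint $2\lambda K^*(\psi u^1)(y)\ge(1-\eta)\psi(y)$ for some $y$. Since $K^*\psi=\psi$, this contradicts $2\lambda u^1\le1-2\eta$.

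Up to the first failure of \eqref{subcrit}, $e^{\eta t}Z_n$ is a supermartingale. Before absorption we have $Z_n\ge cn^{-d}$. So the probability of not being absorbed by time $t$ is at most $Cn^de^{-\eta t}+o(1)$, uniformly in $t$. \qed

\subsection{Proof of Theorem \ref{t2}}
We use the following assumption:
\begin{equation}\tag{H}\label{H}
\begin{gathered}
\text{$K$ is irregular, and the rows $K(x,\cdot)$ are proportional to each other}\\
\text{for $x$ in a neighborhood of $\{\phi=\phi_-\}$.}
\end{gathered}
\end{equation}

\begin{proposition}\label{flat}
If $k\ge4$ and \eqref{H} holds, then $K$ is abrupt.
\end{proposition}

\begin{proof}
Suppose that there is a relaxed solution of infinite length with $\lambda=1$. We write $\hat f(z)=\int_0^\infty e^{-z\tau}f(\tau)d\tau$. We will use Landau's theorem \cite[Chapter II, Theorem 5b]{W}: if the Laplace transform of a non-negative function has a finite abscissa of convergence, then that real point is a singularity of the transform.

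\smallskip
\emph{Step 1: positivity forces $Z$ to decay faster than the slowest oscillation.} Let $\beta:=\sup\{b;\int e^{b\tau}Z\,d\tau<\infty\}$. By Lemma \ref{decay}, $\beta\in(0,\infty]$. We claim that $\beta>\gamma\phi_-$.

Since $\|g-\phi\|$ is integrable, \eqref{eqm} gives
\[
\|m_\omega(\tau)\|\le Ce^{-\gamma\phi_-\tau}+C\int_0^\tau e^{-\gamma\phi_-(\tau-s)}Z(s)ds .
\]
By \eqref{eqZ}, $Z(\tau)\le C\int_\tau^\infty\|q\|$. Lemma \ref{decay} therefore yields
\begin{equation}\label{Fdec}
\|F\|=O(e^{-2\alpha\tau})\qquad\text{for every }0<\alpha<\min\{\beta,\gamma\phi_-\}.
\end{equation}
For $\operatorname{Re}z>0$, equation \eqref{eqY} and Lemma \ref{spec} give
\[
\hat Z(z)=\frac{N(z;Y(0)+\hat F(z))}{D(z)} .
\]
Suppose that $\beta\le\gamma\phi_-$. Then $\hat F$ is holomorphic in $\{\operatorname{Re}z>-2\beta\}$. Since $k\ge4$, we have $\gamma\le1$. So the half-line $[-\beta,\infty)$ does not meet $\Sigma$, and $D>0$ on it by Lemma \ref{spec}(ii). Thus $\hat Z$ continues holomorphically to a neighborhood of $-\beta$, which contradicts Landau's theorem.

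\smallskip
\emph{Step 2: the slowest oscillations must cancel.} Choose $r_1\in(\phi_-,\phi_+)$ and $b$ such that the rows of $K$ are proportional on $U:=\{\phi<r_1\}$ and
\[
\gamma r_1<b<\min\{\beta,2\gamma\phi_-\}.
\]
By Step 1 and \eqref{Fdec}, we have $m_\omega'=(\omega-1)\phi\,m_\omega+f_\omega$ with $\int e^{b\tau}\|f_\omega\|d\tau<\infty$. Let $\omega_1:=e^{2\pi\ii/k}$ and $\zeta:=\omega_1-1$, so that $\operatorname{Re}\zeta=-\gamma$. For $x\in U$, the amplitude
\[
A(x):=\lim_{\tau\to\infty}e^{-\zeta\phi(x)\tau}m_{\omega_1}(\tau,x)=1+\hat f_{\omega_1}(\zeta\phi(x),x)
\]
exists and is bounded. Let $F_0$ be the first coordinate of $F$. The first coordinate of \eqref{eqY} gives
\[
z\hat Z(z)-1-\hat F_0(z)=\frac1k\sum_\omega\omega\av{\frac{1+\hat f_\omega(z)}{z-(\omega-1)\phi}} .
\]
This holds for $\operatorname{Re}z>0$, and hence on the connected set $\{\operatorname{Re}z>-b\}\setminus\Sigma$.

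Take a small disc centered at $\zeta\phi_-$. The left-hand side is holomorphic in this disc. So are the terms with $\omega\ne\omega_1$, the contribution of $U^c$ to the term $\omega=\omega_1$, and
\[
\av{\mathbf 1_U\,\frac{\hat f_{\omega_1}(z)-\hat f_{\omega_1}(\zeta\phi)}{z-\zeta\phi}}.
\]
Therefore the Cauchy transform $\av{\mathbf 1_UA/(z-\zeta\phi)}$ agrees, outside a segment, with a function holomorphic in the disc. The Cauchy transform of a finite complex measure is locally integrable, and its distributional $\bar\partial$-derivative is $\pi$ times the measure. We conclude that
\begin{equation}\label{cancel}
\text{the image of $\mathbf 1_UA\,\psi\phi\,dx$ under $\phi$ vanishes in a neighborhood of $\phi_-$.}
\end{equation}

\smallskip
\emph{Step 3: they cannot cancel.} By \eqref{H}, there is a function $\tilde g$ such that $g(\tau,x)=\phi(x)\tilde g(\tau)$ for $x\in U$. Put $\ell(\tau):=\int_0^\tau\tilde g$. By Lemma \ref{decay}, $\ell(\tau)-\tau$ has a finite limit $\ell_\infty$.

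The sites of $U$ all receive the same signal $\tilde g$, with different gains $\phi(x)$. We keep the signal and let the gain be a complex number $r$. With $E$ as in \eqref{defE}, consider the system
\begin{align*}
\rho^r(\tau)&=E(0,\tau)+\frac rk\int_0^\tau E(s,\tau)\,\tilde g(s)\Big(1+\sum_\omega\omega m^r_\omega(s)\Big)ds,\\
(m_\omega^r)'&=r(\omega-1)\,\tilde g\,(m_\omega^r-\rho^r),\qquad m_\omega^r(0)=1 .
\end{align*}
It is a linear Volterra system with bounded coefficients. Picard iteration shows that it has a unique locally bounded solution, which is entire in $r$. By \eqref{eqm} and \eqref{volt}, for $x\in U$ and $r=\phi(x)$ this solution is $(\rho,m_\omega)(\cdot,x)$.

Fix $\eta>0$ with $\gamma r_1+4\eta<b$, and let $r$ range over the complex $\eta$-neighborhood of $[0,r_1]$. Then $\operatorname{Re}(r(\omega-1))\le2\eta$. Put $W(\tau):=1+\sup_{s\le\tau}\max_\omega|m_\omega^r(s)|$. By \eqref{harn} we have $|\rho^r|\le CZW$. Consequently
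\[
W(\tau)\le Ce^{2\eta\tau}+C\int_0^\tau e^{2\eta(\tau-s)}Z(s)W(s)ds .
\]
Since $Z$ is integrable, Gronwall's inequality gives $W(\tau)\le Ce^{2\eta\tau}$. Hence
\[
|e^{-\zeta r\ell(\tau)}\rho^r(\tau)|\le Ce^{(\gamma r_1+4\eta)\tau}Z(\tau),
\]
which is integrable. It follows that
\[
\mc A(r):=\lim_{\tau\to\infty}e^{-\zeta r\tau}m^r_{\omega_1}(\tau)=e^{\zeta r\ell_\infty}\Big(1-\zeta r\int_0^\infty e^{-\zeta r\ell}\,\tilde g\,\rho^r\,d\tau\Big)
\]
is holomorphic in this neighborhood of $[0,r_1]$. It satisfies $\mc A(0)=1$, and $A=\mc A\circ\phi$ on $U$.

Since the torus is connected, the image of $\psi\phi\,dx$ under $\phi$ has support $[\phi_-,\phi_+]$. By \eqref{cancel}, $\mc A$ vanishes on an interval, and therefore identically. This contradicts $\mc A(0)=1$. Proposition \ref{crit} completes the proof.
\end{proof}

Irregular product kernels satisfy \eqref{H}, and the set of abrupt kernels is open. It remains to approximate a given $K\in\mc K$ by kernels satisfying \eqref{H}. Let $x_0$ be a minimum point of $\phi$, and put $\tilde\phi:=\phi+\eta\operatorname{dist}(\cdot,x_0)$. Then $x_0$ is the only minimum point of $\tilde\phi$. Let $\Phi:\bb T^d\to\bb T^d$ be continuous, within distance $\eta$ of the identity, and constant near $x_0$. We look for a positive continuous function $v$ such that
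\[
\tilde K(x,y):=v(x)K(\Phi(x),\Phi(y))v(y)
\]
satisfies $\tilde K\tilde\phi/\tilde\phi=1$.

For the unperturbed kernel and eigenfunction, $v\equiv1$ solves this equation. The derivative in $v$ there is $1+P$, where $P$ is the Markov kernel used for \eqref{gap}. This operator is invertible by Doeblin's theorem. The implicit function theorem gives a solution with $v\to1$ uniformly as $\eta\to0$. Then $\tilde K\in\mc K$ satisfies \eqref{H} and tends to $K$. It is symmetric if $K$ is. Theorem \ref{t2} is proved. \qed

\section{Weak heterogeneity}\label{s5}

In this section $k\in\{2,3\}$ and $K_0\in\mc K$ is regular. The symbol $o(1)$ refers to the limit $(K,\lambda)\to(K_0,1)$ with $\lambda=1+\eps\ge1$. All estimates are uniform in $\tau$ and in the choice of relaxed solution.

\subsection{An expansion of the activity}
For $K_0$, the set $\Sigma$ consists of the points $\omega-1$, whose real parts are at most $-3/2$. The function $D(z)=\chi(1+z)$ has a single zero, of order $k$, at $-1$. Let $\Gamma$ be the circle $|z+1|=0.05$. For $K$ near $K_0$, the function $D$ has $k$ zeros $z_1,\dots,z_k$ inside $\Gamma$, and they tend to $-1$. We write $[z_1,\dots,z_k]f$ for the divided difference of a holomorphic function $f$.

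\begin{proposition}\label{expand}
For $(K,\lambda)$ near $(K_0,1)$, every relaxed solution satisfies $\|Y\|+\|h\|\le Ce^{-0.9\tau}$ and
\[
Z(\tau)=\bar Z\big(1+O(e^{-0.9\tau})\big)+[z_1,\dots,z_k]\big(B(z)e^{z\tau}\big)+O(e^{-1.4\tau}).
\]
Here $B$ does not depend on $\tau$, is holomorphic and uniformly bounded inside $\Gamma$, and satisfies $B(z_j)=\frac1k+o(1)$.
\end{proposition}

\begin{proof}
The operator $\mc L$ depends continuously on $K$ in norm. For $K$ near $K_0$, its spectrum therefore lies inside $\Gamma$ and the circles of radius $0.1$ around the points $\omega-1$. Let $\Pi$ be the spectral projection associated with $\Gamma$. Integrating the resolvent over these circles, we get for $\tau\ge0$
\begin{equation}\label{semi}
\begin{gathered}
\|e^{\tau\mc L}\|\le Ce^{-0.95\tau},\qquad\|e^{\tau\mc L}(1-\Pi)\|\le Ce^{-1.4\tau},\\
\|e^{-\tau\mc L}\Pi\|\le Ce^{1.05\tau}.
\end{gathered}
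\end{equation}
For $(K_0,1)$ we have $h=0$, $Y(\tau)\to0$ as $\tau\to\infty$, and $Z>0$ by \eqref{homog}. By continuous dependence for \eqref{relax}, the functions $Y$ and $h$ converge to those of $(K_0,1)$, uniformly on bounded intervals.

Let $\eta>0$ be small. We can fix $T$ so that $\|Y(T)\|+\|h(T)\|+\eps\le\eta$ for $(K,\lambda)$ near $(K_0,1)$. Suppose that $\|Y(s)\|\le\sqrt\eta\,e^{-0.9(s-T)}$ on $[T,\tau]$. Then $Z$ is small there, and Lemma \ref{slave} gives $\|h(s)\|\le C\sqrt\eta\,e^{-0.9(s-T)}$. Hence $\|F(s)\|\le C\eta e^{-0.9(s-T)}$. Duhamel's formula and \eqref{semi} give $\|Y(s)\|\le C\eta e^{-0.9(s-T)}$ on $[T,\tau]$. For small $\eta$ this is strictly better than the assumed bound. By continuity the assumed bound holds for all $s\ge T$, which proves the first claim.

By \eqref{eqY}, we can write $F=F_1+F_2$ with
\[
\|F_1\|\le C\|h\|\|Y\|\le Ce^{-1.8\tau},\qquad\|F_2\|\le C\eps e^{-0.9\tau}.
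\]
Extend $F_1$ by zero beyond the length of the solution, and put
\[
V:=Y(0)+\int_0^\infty e^{-s\mc L}\Pi F_1(s)\,ds .
\]
Duhamel's formula and \eqref{semi} give
\[
Y(\tau)=e^{\tau\mc L}\Pi V+O(e^{-1.4\tau})+O(\eps e^{-0.9\tau}).
\]
By Lemma \ref{spec}(i), the first coordinate of $e^{\tau\mc L}\Pi V$ is
\[
\frac1{2\pi\ii}\oint_\Gamma e^{z\tau}\frac{N(z;V)}{D(z)}dz=[z_1,\dots,z_k]\big(B(z)e^{z\tau}\big),
\]
where $B(z):=N(z;V)\prod_j(z-z_j)/D(z)$. In view of \eqref{small}, this is the stated expansion.

Since $h=o(1)$ on bounded intervals, dominated convergence shows that every coordinate of $V$ is $1+o(1)$. Thus $B$ converges uniformly on $\Gamma$, and hence inside $\Gamma$, to
\[
(1+w+\dots+w^{k-1})\Big(1+\frac1k\sum_\omega\frac\omega{w-\omega}\Big),\qquad w=1+z .
\]
At $z=-1$ this equals $1/k$.
\end{proof}

Next we locate the zeros for irregular $K$. As $z\to-1$ and $\phi\to1$, we have $\phi\chi(1+z/\phi)=(z+\phi)^k(1+o(1))$. If $\av{|X|^k}$ stays bounded, it follows that
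\begin{equation}\label{appell}
\Delta^{-k}D\big(-\av\phi+\Delta\xi\big)=\av{(\xi+X)^k}+o(1),
\end{equation}
locally uniformly in $\xi\in\bb C$. The polynomial on the right is $\xi^2+1$ for $k=2$, and $\xi^3+3\xi+\kappa$ for $k=3$. Since $D$ is real on the real axis, its non-real zeros come in conjugate pairs.

\subsection{Proof of Theorem \ref{t3}}
By \eqref{appell} and Hurwitz's theorem, $z_{1,2}=-\mu\pm\ii b$ with $\mu=1+o(1)$ and $b=\Delta(1+o(1))$. Proposition \ref{expand} and the Leibniz rule for divided differences give
\begin{equation}\label{Z2}
Z(\tau)=\bar Z\big(1+O(e^{-0.9\tau})\big)+e^{-\mu\tau}\Big[\big(\tfrac12+o(1)\big)\frac{\sin b\tau}b+O(1)\Big].
\end{equation}
Fix $\delta\in(0,1)$.

Suppose first that $0\le\eps\le e^{-(\pi+2\delta)/\Delta}$. At $\tau=(\pi+\delta)/b$, the first term in \eqref{Z2} is $o(e^{-\mu\tau})$ and the square bracket tends to $-\infty$. Since $Z\ge0$, the solution cannot reach this value of $\tau$. So $\tau_\infty<\infty$ and $\Theta(\lambda)=0$.

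Suppose now that $\eps=e^{-(\pi-2\delta)/\Delta}$. On $[0,(\pi-\delta)/b]$ we have $\sin(b\tau)/b\ge c_\delta\tau$. So we can fix $T$ such that the square bracket is positive on $[T,(\pi-\delta)/b]$, and the first term is at least $\bar Z/2$ for $\tau\ge T$. For $\tau\ge(\pi-\delta)/b$, the second term is $O(b^{-1}e^{-\mu(\pi-\delta)/b})=o(\eps)$. On $[0,T]$, the function $Z$ is close to \eqref{homog} with $\lambda=1$. Hence $Z$ is bounded away from zero, and $\Theta(\lambda)>0$.

We have shown that $e^{-(\pi+2\delta)/\Delta}\le\lambda_*-1\le e^{-(\pi-2\delta)/\Delta}$ for all irregular $K$ close enough to $K_0$. \qed

\subsection{Proof of Theorem \ref{t4}}
We have $1/L\le|\kappa|\le L$. The polynomial $\xi^3+3\xi+\kappa$ has one real root $\xi_1$, whose sign is opposite to that of $\kappa$. Its other roots are $-\xi_1/2\pm\ii(3+3\xi_1^2/4)^{1/2}$. By \eqref{appell}, we may therefore take $z_1$ real and
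\[
z_{2,3}=z_1-\theta b\pm\ii b .
\]
Here $b>0$ is of order $\Delta$, and $\theta$ stays in a compact subset of $\bb R\setminus\{0\}$ and has the sign of $-\kappa$. With $I(y):=\int_0^ye^{-\theta v}\sin v\,dv$, we have
\[
[z_2,z_3]e^{z\tau}=e^{(z_1-\theta b)\tau}\frac{\sin b\tau}b,\qquad[z_1,z_2,z_3]e^{z\tau}=e^{z_1\tau}\frac{I(b\tau)}{b^2}.
\]
Proposition \ref{expand} and the Leibniz rule give
\begin{multline*}
Z(\tau)=\bar Z\big(1+O(e^{-0.9\tau})\big)\\
+e^{z_1\tau}\Big[\big(\tfrac13+o(1)\big)\frac{I(b\tau)}{b^2}+O(1)+O\big(e^{-\theta b\tau}(1+\min\{\tau,b^{-1}\})\big)\Big].
\end{multline*}

Let $\kappa>0$ and $\lambda=1$. Then $\theta<0$, and $I(2\pi)=(1-e^{-2\pi\theta})/(1+\theta^2)\le-c$. At $\tau=2\pi/b$ the square bracket is at most $-cb^{-2}+O(b^{-1})$, which is negative. So no relaxed solution reaches this value of $\tau$, and $K$ is abrupt by Proposition \ref{crit}.

Let $\kappa<0$, so that $\theta>0$. The local minima of $I$ on $(0,\infty)$ are the values $I(2\pi j)=(1-e^{-2\pi j\theta})/(1+\theta^2)$, $j\ge1$. It follows that $I(y)\ge c\min\{y,1\}^2$. Thus we can fix $T$ such that, for $(K,\lambda)$ near $(K_0,1)$ and $\tau\ge T$, the square bracket is positive and $Z(\tau)\ge\bar Z/2$. On $[0,T]$, $Z$ is bounded below as before. For $\lambda>1$ we conclude that $\tau_\infty=\infty$. By Proposition \ref{expand}, $Y$ and $h$ tend to $0$, so the solution converges to the active steady state. \qed

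\appendix

\section{The solution theory of \eqref{relax}}\label{sA}

\subsection{Compactness}
For a measure $\nu$ we write $\nu(f)=\int fd\nu$ and $K\nu(x)=\int K(x,y)\nu(dy)$. Fix a countable dense $\bb Q$-linear subspace $\mc F$ of $\mc C(\bb T^d)$ containing the constant $1$.

\begin{lemma}\label{comp}
Let $(K_j,\lambda_j)\to(K,\lambda)$ in $\mc K\times(0,\infty)$, let $\psi_j$ be the left eigenfunction of $K_j$, and let $T_j\to T\in[0,\infty]$. For $\tau\in[0,T_j]$, let $u_j^0(\tau),\dots,u_j^k(\tau)$ and $p_j(\tau)$ be finite non-negative measures, measurable in $\tau$. Assume that $p_j(\psi_j)=1$ and $u_j^k=u_j^k(\psi_j)\,p_j$ for almost every $\tau$. Assume also that, for each $f\in\mc F$,
\begin{equation}\label{error}
\vec u_j(\tau)(f)-e_k\!\int\!f-\int_0^\tau\Big(\tfrac1kp_j(f)(e_0-e_k)+\lambda_jM\vec u_j(fK_jp_j)\Big)ds\longrightarrow0,
\end{equation}
uniformly for bounded $\tau\le T_j$. Then there is a relaxed solution of length $T$ for $(K,\lambda)$. If $T<\infty$, it can be chosen so that $\vec u_j(T_j)\to\vec u(T)dx$ weakly along a subsequence.
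\end{lemma}

\begin{proof}
Summing the coordinates of \eqref{error} shows that $\sum_iu_j^i(\tau)$ converges weakly to Lebesgue measure, locally uniformly in $\tau$. The masses of $p_j$ are bounded, so the integrands in \eqref{error} are bounded. Pass to a subsequence along which, for every $f\in\mc F$, the functions $\vec u_j(\cdot)(f)$ converge locally uniformly to Lipschitz functions, and the functions $p_j(\cdot)(f)$ converge weakly-$*$ in $L^\infty$. The limits define measures $u^i(\tau)$ and $p(\tau)$, with $\sum_iu^i(\tau)=dx$. Both convergences extend to all continuous $f$. The statement about the endpoint follows from \eqref{error} and the bound on the integrands.

Approximate $K$ uniformly by finite sums of products of functions of one variable. Each non-linear term then becomes a sum of products of a uniformly convergent factor and a weakly-$*$ convergent factor. Hence the limit satisfies the weak form of \eqref{relax}, including $u^k=Zp$ and $p(\psi)=1$.

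It remains to show that $p$ has a density. Where $Z>0$ we have $p=u^k/Z$. At almost every zero of $Z$, all the Lipschitz functions $u^k(\cdot)(f)$ with $f\in\mc F$ have derivative zero. The equation for $u^k$ then gives $p=k\lambda(Kp)u^{k-1}$. In both cases $p$ has a density, and this density is integrable in $(\tau,x)$ over bounded intervals. By Fubini's theorem, the integrated equation defines a version of $\vec u$ which is absolutely continuous in $\tau$ for almost every $x$.
\end{proof}

For the particle system, let $u_n^i:=n^{-d}\sum_x\mathbf 1(\sigma_x=i)\delta_{x/n}$, $Z_n:=u_n^k(\psi)$ and $p_n:=u_n^k/Z_n$. We parametrize these objects by the clock $\tau=k\int_0^tZ_n\,ds$. Let $T_n$ be its reading at absorption.

\begin{lemma}\label{part}
Fix $(K,\lambda)$. Let $S_n\le T_n$ be random times, and let $\mc E_n$ be events with $\limsup\bb P(\mc E_n)>0$. Then there are $n_j\to\infty$ and trajectories in $\mc E_{n_j}$ whose restrictions to $[0,S_{n_j}]$ satisfy the hypotheses of Lemma \ref{comp}.
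\end{lemma}

\begin{proof}
In the clock $\tau$ and before absorption, an active site is reset at rate $1/(kZ_n)$, and a passive site $x$ moves up at rate $\lambda Kp_n(x/n)$. There are at most $Cn^dZ_n$ active sites. So the total jump rate is at most $Cn^d$, however small $Z_n$ is.

For $\vec u_n$, the expression \eqref{error}, stopped at $T_n$, is a martingale plus the error of a Riemann sum for $\int f$. The jumps of the martingale are at most $2\|f\|n^{-d}$, so its variance at time $\tau$ is $O(\tau n^{-d})$. By Doob's inequality, \eqref{error} holds in probability.

We can therefore choose $n_j\to\infty$ and a trajectory in $\mc E_{n_j}$ for which the errors of the first $j$ functions of $\mc F$ are at most $1/j$ up to time $\min\{j,T_{n_j}\}$. Finally, pass to a subsequence along which $S_{n_j}$ converges in $[0,\infty]$.
\end{proof}

\subsection{A priori bounds}
Recall the definition \eqref{defE}. Since $Z$ is Lipschitz, $1/Z$ is not integrable on either side of a zero of $Z$. Thus $E(s,\tau)=0$ whenever $s<\tau$ and $[s,\tau]$ contains a zero.

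\begin{lemma}\label{apriori}
Let $\lambda\in[1,2]$. Every relaxed solution satisfies, for $\tau_0\le\tau$,
\begin{gather}
\rho(\tau)=E(\tau_0,\tau)\rho(\tau_0)+\lambda\int_{\tau_0}^\tau E(s,\tau)g(s)u^{k-1}(s)\,ds,\label{volt}\\
E(0,\tau)+\int_0^\tau E(s,\tau)\,ds\le CZ(\tau),\label{harn}
\end{gather}
and $p\le C$. The constant $C$ is locally uniform in $K$.
\end{lemma}

\begin{proof}
For almost every $x$, the function $p(\cdot,x)$ is locally integrable. Hence $\rho(\cdot,x)$ vanishes at every zero of $Z$, and \eqref{volt} holds if $Z(\tau)=0$. Where $Z>0$ we have $\rho'=-\rho/(kZ)+\lambda gu^{k-1}$. We solve this equation starting from $\tau_0$, or from a point decreasing to the last zero of $Z$ in $[\tau_0,\tau)$ if there is one. This proves \eqref{volt}.

Since $Z'\ge-1/k$, we have $Z\ge\frac12$ on $[0,1]$, and \eqref{harn} is clear there. Let $\tau\ge1$. As $p\ge\rho$,
\[
(u^0)'\ge cu^k-Cu^0,\qquad(u^i)'\ge cu^{i-1}-Cu^i\quad(1\le i<k).
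\]
At each $x$, one of the $k+1$ coordinates has integral at least $1/(2k+2)$ over $[\tau-1,\tau-\frac12]$. Integrating the inequalities successively, starting from that coordinate, gives $u^{k-1}(\tau,x)\ge c$. We now integrate \eqref{volt}, with $\tau_0=1$, against $\psi$. This gives
\[
Z(\tau)\ge\tfrac12E(1,\tau)+c\int_1^\tau E(s,\tau)\,ds .
\]
Since $E(s,\tau)\le E(1,\tau)$ for $s\le1$, we obtain \eqref{harn}.

Finally, \eqref{volt} and \eqref{harn} give $\rho\le CZ$, so $p\le C$ where $Z>0$. Almost everywhere on $\{Z=0\}$ we have $\rho'=0$, and therefore $p=k\lambda gu^{k-1}\le C$.
\end{proof}

\end{document}
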